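\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[A Short Proof of Silverstein's Theorem]{A Short Proof of Silverstein's Theorem on Random Matrices Formed From a Hadamard Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B_n=\frac1N(D_n\circ X_n)(D_n\circ X_n)^*$, where the $n\times N$ matrix $X_n$ has independent standardized complex entries obeying a Lindeberg condition, $D_n$ has nonrandom nonnegative entries obeying a tightness-like condition, and $n/N$ stays away from $0$ and $\infty$. Silverstein (2021) approximated the eigenvalue distribution of $B_n$, almost surely, through a system of $N$ deterministic equations. We give a short proof of his theorem. One elementary contraction inequality, needed only far from the real axis, yields the existence of a solution, its uniqueness at every point of the upper half-plane, and the approximation. Two of the original assumptions are dropped. The error bound is $\kappa\epsilon$, where $\epsilon$ governs the truncation of $D_n$ and $\kappa\le2$ compares the metric of the theorem with the sup norm. Silverstein takes $\kappa=1$; an example shows that for some admissible versions of his metric the factor cannot be omitted.
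\end{abstract}

\maketitle

\section{Introduction}

We consider the eigenvalues, for large $n$, of
\begin{equation}\label{Bn}
B_n=\frac1N(D_n\circ X_n)(D_n\circ X_n)^*.
\end{equation}
Here $\circ$ is the entrywise product, $X_n=(x_{ij})$ is an $n\times N$ matrix of independent complex random variables with $\EE x_{ij}=0$ and $\EE|x_{ij}|^2=1$, and $D_n=(d_{ij})$ is a nonrandom $n\times N$ matrix with $d_{ij}\ge0$. All entries may depend on $n$. Throughout, $N=N(n)$ and $n/N$ is bounded away from $0$ and $\infty$.

Write $F^A$ for the empirical distribution function of the eigenvalues of an $n\times n$ Hermitian matrix $A$. The Stieltjes transform of a finite signed measure $\mu$ on $\RR$ is
\[
m_\mu(z)=\int\frac{d\mu(x)}{x-z},\qquad z\in\CC^+=\{z\in\CC:\Im z>0\}.
\]
It determines $\mu$, by the Stieltjes inversion formula, and for $F^A$ it equals $\frac1n\tr(A-zI)^{-1}$.

In general $F^{B_n}$ has no limit, and one looks for a \emph{deterministic equivalent}, a nonrandom sequence to which it is close. One is given in \cite[Theorem 10.1]{girko} for real entries, when the row and column averages of the $d_{ij}^2$ are bounded and the rows and columns of $D_n\circ X_n$ satisfy a uniform Lindeberg condition. In \cite{sil} the hypotheses on the two matrices are decoupled. For $X_n$ it is required that, for every $\eta>0$,
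\begin{equation}\label{Lind}
L_n(\eta):=\frac1{nN}\sum_{i,j}\EE|x_{ij}|^2I(|x_{ij}|\ge\eta\sqrt n)\longrightarrow0,
\end{equation}
where $I(\cdot)$ is an indicator. For $D_n$ it is required that each $\epsilon>0$ admit a number $M_\epsilon>0$ and, for every $n$, a set $E^n_{r\epsilon}$ of rows and a set $E^n_{c\epsilon}$ of columns with
\begin{equation}\label{tight}
\#E^n_{r\epsilon}+\#E^n_{c\epsilon}\le\epsilon n,\qquad
d_{ij}\le M_\epsilon\ \text{ whenever } i\notin E^n_{r\epsilon}\text{ and }j\notin E^n_{c\epsilon}.
\end{equation}

Distances are measured by
\[
D(F,G)=\sum_{i=1}^\infty2^{-i}\left|\int f_i\,dF-\int f_i\,dG\right|.
\]
The $f_i$ list, in some fixed order, the continuous trapezoidal functions with height $1/m$, top $[a,b]$ and base $[a-\frac1m,b+\frac1m]$, for rational $a,b$ and positive integers $m$. Let $\kappa$ be the least constant such that
\begin{equation}\label{kappa}
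D(F,G)\le\kappa\|F-G\|
\end{equation}
for all probability distribution functions, $\|\cdot\|$ being the sup norm. Since $\int|f_i'|\le2$, integration by parts gives $\kappa\le2$.

\begin{theorem}\label{main}
Assume \eqref{Lind} and \eqref{tight}. Let $\epsilon>0$ and $d_\epsilon\ge M_\epsilon$, and let $\widetilde D_n$ have entries $\widetilde d_{ij}=d_{ij}I(d_{ij}\le d_\epsilon)$. For every $n$ and every $z\in\CC^+$ the system
\begin{equation}\label{system}
e_j=\frac1n\sum_{i=1}^n\frac{\widetilde d_{ij}^{\,2}}{\frac1N\sum_{k=1}^N\frac{\widetilde d_{ik}^{\,2}}{1+\frac nNe_k}-z},\qquad j=1,\dots,N,
\end{equation}
has exactly one solution $e^0(z)$ in $(\CC^+\cup\{0\})^N$, and $e_j^0(z)\in\CC^+$ unless column $j$ of $\widetilde D_n$ vanishes. The function
\begin{equation}\label{Gn}
G_n(z)=\frac1n\sum_{i=1}^n\frac1{\frac1N\sum_{k=1}^N\frac{\widetilde d_{ik}^{\,2}}{1+\frac nNe_k^0(z)}-z}
\end{equation}
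is the Stieltjes transform of a probability distribution function $F^0_{n,\epsilon}$, and almost surely
\begin{equation}\label{result}
\limsup_nD(F^{B_n},F^0_{n,\epsilon})\le\kappa\epsilon.
\end{equation}
In particular, the left side is at most $\epsilon$ if $\kappa\le1$, or if $d_\epsilon\ge M_{\epsilon/2}$.
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{Lind} and \eqref{tight}, and fix $d_\epsilon\ge M_\epsilon$ for each $\epsilon>0$. There is a nonrandom sequence $\epsilon_n\to0$ such that $D(F^{B_n},F^0_{n,\epsilon_n})\to0$ almost surely.
\end{corollary}

These are Theorem 1.1 and Corollary 1.2 of \cite{sil}. That paper also assumes a lower bound on truncated variances of the $x_{ij}$ and that $D_n$ has no zero column, and its $\epsilon_n$ are random. Our statement corrects the original in two small respects. First, truncation can create a zero column, and \eqref{system} then forces $e_j^0=0$. Second, \cite{sil} has $\epsilon$ on the right of \eqref{result}, because it uses \eqref{kappa} with constant $1$. Whenever that inequality is valid (for instance, when $f_1$ and $f_2$ have height at most $1/3$), we obtain the same bound. For an arbitrary ordering of the $f_i$ we obtain it by using $M_{\epsilon/2}$ as $M_\epsilon$, which \eqref{tight} permits. Without some such adjustment the bound $\epsilon$ can be false; see Remark \ref{example}.

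The proof in \cite{sil} truncates, centers and rescales $X_n$, and constructs $e^0$ from an auxiliary sequence of random matrices. It derives uniqueness from Perron--Frobenius theory, and stability of \eqref{system} from a long analysis of spectral radii. We need none of these steps. Instead we write \eqref{system} as a fixed point problem for a map $\Phi_z$ which, for large $\Im z$, is visibly a contraction in the $\ell^1$ norm. This norm suits \eqref{Lind}, which controls errors only on average. By Vitali's theorem, the iterates of any vector not depending on $z$ converge on all of $\CC^+$, always to the same function. \emph{A solution at a single point $z_0$ may itself be taken as that vector}, and this proves uniqueness at $z_0$, however close $z_0$ is to the real axis.

Most of the ingredients are known. Existence by iteration and analytic continuation follows \cite{hln}, the work closest to ours in method. It treats bounded $D_n$ and i.i.d.\ entries with more than four moments, and its Theorem 2.4 gives uniqueness among Stieltjes transforms rather than at each $z$. See also \cite[Proposition 1]{cds}, where the iteration starts from $-1/z$. For equations of this type, uniqueness at each $z$ and convergence from any starting point have been obtained from the Earle--Hamilton theorem \cite{hrs} and from contraction in a hyperbolic metric \cite{qve}. The observation in italics, of which we know no earlier use, removes the need for such an argument. The paired row and column identities of Lemma \ref{resolvent} are standard; see \cite[Section 3.1]{gram}. Estimating quadratic forms in first moment, so that $X_n$ is never modified, comes from \cite[Proposition 2.1]{yas}; quantitative bounds in this spirit for general independent real columns are in \cite{lou}. Concentration by way of the rank inequality is as in \cite{gl}.

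Section 2 contains the lemmas. Section 3 proves the theorem and the corollary, and closes with the computation of $e^0$ and the example concerning $\kappa$.

\section{Lemmas}

The first two lemmas are textbook facts, which we quote. The other four are proved in full.

\begin{lemma}\label{classical}
\textup{(a) (Vitali; \cite[p.~168]{tit})} A locally bounded sequence of analytic functions on $\CC^+$ that converges on a nonempty open subset converges on all of $\CC^+$, to an analytic function.

\textup{(b) (Nevanlinna; see \cite[Proposition 2.2]{hln})} An analytic $f:\CC^+\to\CC^+$ with $\ii vf(\ii v)\to-1$ as $v\to+\infty$ is the Stieltjes transform of a probability measure.
\end{lemma}

\begin{lemma}[\cite{mcd}]\label{bdd}
Let $Z$ be a real measurable function of $N$ independent random vectors which changes by at most $c$ when any one of them is altered. Then $\PP(|Z-\EE Z|\ge t)\le2\exp(-2t^2/(Nc^2))$ for $t>0$.
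\end{lemma}

\begin{lemma}[{\cite[Theorem A.44]{bs}}]\label{rank}
If $Y$ and $W$ are $n\times N$, then $\|F^{YY^*}-F^{WW^*}\|\le\frac1n\rank(Y-W)$.
\end{lemma}

\begin{proof}
The number $nF^{YY^*}(x)$ is the largest dimension of a subspace on which $u^*YY^*u\le xu^*u$. Intersecting such a subspace with $\ker(Y-W)^*$ gives $nF^{WW^*}(x)\ge nF^{YY^*}(x)-\rank(Y-W)$. Now exchange $Y$ and $W$.
\end{proof}

Below, reciprocals of vectors are taken componentwise, a scalar added to a vector is added to each component, and $\|u\|_1=\sum_i|u_i|$. In the next two lemmas $S$ is an $n\times N$ matrix with nonnegative entries whose row and column sums are at most $K>0$. Thus $S$ and $S^T$ have norm at most $K$ for $\|\cdot\|_1$. For $z\in\CC^+$, $v=\Im z$ and $u\in(\CC^+)^n$, put
\begin{equation}\label{Phi}
h(u)=\frac1{1+S^Tu},\qquad\Phi_z(u)=\frac1{Sh(u)-z},
\end{equation}
and let $\Omega_v=\{u\in(\CC^+)^n:\max_i|u_i|\le1/v\}$.

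\begin{lemma}\label{contraction}
The map $\Phi_z$ is well defined and sends $(\CC^+)^n$ into $\Omega_v$. If $v\ge4K$ and $u,w\in\Omega_v$, then $\max_k|h_k(u)|\le2$ and
\begin{equation}\label{contr}
\|\Phi_z(u)-\Phi_z(w)\|_1\le\tfrac14\|u-w\|_1.
\end{equation}
\end{lemma}

\begin{proof}
The components of $S^Tu$ lie in $\CC^+\cup\{0\}$. So $h(u)$ is defined, $\Im h_k(u)\le0$, and the components of $Sh(u)-z$ have imaginary part at most $-v$. This proves the first claim. If $v\ge4K$ and $u\in\Omega_v$, then $|(S^Tu)_k|\le\frac14$, so $|h_k(u)|\le2$. Finally,
\[
\Phi_z(u)-\Phi_z(w)=\Phi_z(u)\circ\Phi_z(w)\circ S\bigl[h(u)\circ h(w)\circ S^T(u-w)\bigr],
\]
and the right side has norm at most $4K^2v^{-2}\|u-w\|_1$.
\end{proof}

\begin{lemma}\label{fixed}
For every $z\in\CC^+$ the map $\Phi_z$ has exactly one fixed point $g(z)$ in $(\CC^+)^n$, and the iterates of any $u\in(\CC^+)^n$ converge to it. Each $g_i$ is the Stieltjes transform of a probability measure.
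\end{lemma}

\begin{proof}
Fix $u\in(\CC^+)^n$, and for all $z\in\CC^+$ set $g^{(0)}(z)=u$ and $g^{(\ell+1)}(z)=\Phi_z(g^{(\ell)}(z))$. These functions are analytic, and $g^{(\ell)}(z)\in\Omega_v$ for $\ell\ge1$. When $v\ge4K$, \eqref{contr} shows that they converge in $\CC^n$ to a limit independent of $u$. By Lemma \ref{classical}(a) they converge on all of $\CC^+$ to an analytic function $g$, which by the identity theorem is independent of $u$.

For $v\ge4K$ and $w\in\Omega_v$ we have
\[
|1+z\Phi_z(w)_i|=|\Phi_z(w)_i\,(Sh(w))_i|\le2K/v.
\]
Hence $|1+zg_i(z)|\le2K/v$, and $\ii vg_i(\ii v)\to-1$. The nonnegative harmonic function $\Im g_i$ is therefore not identically zero, so it is positive everywhere. Lemma \ref{classical}(b) now applies to $g_i$, and $g(z)=\Phi_z(g(z))$ by continuity of $\Phi_z$ on $(\CC^+)^n$.

If $u\in(\CC^+)^n$ is a fixed point of $\Phi_{z_0}$ for some $z_0\in\CC^+$, start the iteration from this $u$. Then $g^{(\ell)}(z_0)=u$ for every $\ell$, so $u=g(z_0)$.
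\end{proof}

For Hermitian $A$, the spectral theorem shows that $(A-zI)^{-1}$ has spectral norm at most $1/v$ and diagonal entries in $\CC^+$.

\begin{lemma}\label{resolvent}
Assume \eqref{Lind}. Let $S=(s_{ik})$ be nonrandom with $0\le s_{ik}\le d^2/N$, where $d$ does not depend on $n$, and let $Y=(\sqrt{s_{ik}}\,x_{ik})$. Fix $z=\ii v$ with $v>0$. Let $r\in\CC^n$ and $q\in\CC^N$ be the diagonals of $R=(YY^*-zI)^{-1}$ and $Q=(Y^*Y-zI)^{-1}$, and define $\alpha$ and $\beta$ by
\begin{equation}\label{ab}
-\frac1{zr}=1+Sq+\alpha,\qquad-\frac1{zq}=1+S^Tr+\beta.
\end{equation}
Then $\EE\|\alpha\|_1+\EE\|\beta\|_1=o(n)$.
\end{lemma}

\begin{proof}
Passing from $Y$ to $Y^*$ exchanges $\alpha$ and $\beta$, and preserves the hypotheses because $n$ and $N$ are comparable. It is therefore enough to treat $\beta$.

Let $y$ be column $k$ of $Y$. The matrix $R'=(YY^*-yy^*-zI)^{-1}$ is independent of $y$. From $R'-R=Ryy^*R'$ we get $(1-y^*Ry)(1+y^*R'y)=1$. From $Y^*RY=QY^*Y=I+zQ$ we get $1-y^*Ry=-zq_k$. Thus $-1/(zq_k)=1+y^*R'y$, and
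\[
\beta_k=\sum_is_{ik}(R'-R)_{ii}+\sum_{i\ne j}\bar y_iR'_{ij}y_j+\sum_iR'_{ii}(|y_i|^2-s_{ik})=:T_1+T_2+T_3.
\]

Put $s=d^2/N$. The matrix $R'-R$ has rank at most one and spectral norm at most $2/v$. So it equals $ab^*$ for vectors with $\|a\|_2\|b\|_2\le2/v$, and $|T_1|\le s\sum_i|a_ib_i|\le2s/v$.

In the expansion of $\EE|T_2|^2$, the term $(i,j)$ is orthogonal to all terms other than $(i,j)$ and $(j,i)$. Hence
\[
\EE|T_2|^2\le2s^2\,\EE\sum_{i,j}|R'_{ij}|^2\le2s^2n/v^2.
\]

For $T_3$, fix $\eta>0$ and write $|x_{ik}|^2=\xi_i+\xi_i'$, where $\xi_i=|x_{ik}|^2I(|x_{ik}|<\eta\sqrt n)$. Then $|y_i|^2-s_{ik}=s_{ik}(\xi_i-\EE\xi_i)+s_{ik}(\xi'_i-\EE\xi'_i)$, and the $\xi_i$ are independent with $\EE\xi_i^2\le\eta^2n$. Condition on $R'$, and bound the first resulting sum by its standard deviation and the second term by term. This gives
\[
\EE|T_3|\le\frac sv\Bigl(\eta n+2\sum_i\EE|x_{ik}|^2I(|x_{ik}|\ge\eta\sqrt n)\Bigr).
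\]

Summing the three bounds over $k$, we find
\[
\frac1n\EE\|\beta\|_1\le\frac{d^2}v\Bigl(\frac2n+\sqrt{\frac2n}+\eta+2L_n(\eta)\Bigr).
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Proofs of the Theorem and Corollary}

\begin{proof}[Proof of Theorem \ref{main}]
Take $S=(\widetilde d_{ik}^{\,2}/N)$. Its row and column sums are at most $K=d_\epsilon^2\sup_n\max(1,n/N)$, which does not depend on $n$.

We first solve the equations. For $e\in(\CC^+\cup\{0\})^N$ define $u(e)\in(\CC^+)^n$ by
\begin{equation}\label{ue}
u(e)=\frac1{S\frac1{1+\frac nNe}-z}.
\end{equation}
Then \eqref{system} reads $\frac nNe=S^Tu(e)$. If $e$ is a solution, $u(e)$ is a fixed point of $\Phi_z$, so Lemma \ref{fixed} gives $e=\frac NnS^Tg(z)$. Conversely this vector is a solution, since for it $u(e)=\Phi_z(g(z))=g(z)$. Its $j$th component lies in $\CC^+$ unless column $j$ of $S$ vanishes. Moreover $G_n=\frac1n\sum_ig_i$, which is the Stieltjes transform of a probability measure.

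Next we compare $G_n$ with the Stieltjes transform $m_n$ of $F^{\widetilde B_n}$, where $\widetilde B_n=YY^*$ and $Y=N^{-1/2}\widetilde D_n\circ X_n$. Fix $z=\ii v$ with $v\ge4K$, and use the notation of Lemma \ref{resolvent}. We have $r,g(z)\in\Omega_v$ and $|zq_k|\le1$. The two relations \eqref{ab} can be rewritten as
\begin{align*}
r-\Phi_z(r)&=r\circ\Phi_z(r)\circ\bigl[S(h(r)+zq)+z\alpha\bigr],\\
h(r)+zq&=-zq\circ h(r)\circ\beta.
\end{align*}
Hence $\|r-\Phi_z(r)\|_1\le v^{-2}(2K\|\beta\|_1+v\|\alpha\|_1)$. By \eqref{contr},
\[
\|r-g(z)\|_1\le\|r-\Phi_z(r)\|_1+\tfrac14\|r-g(z)\|_1.
\]
Since $m_n(z)=\frac1n\sum_ir_i$, Lemma \ref{resolvent} yields
\begin{equation}\label{mG}
\EE|m_n(z)-G_n(z)|\le\frac4{3n}\EE\|r-\Phi_z(r)\|_1\longrightarrow0.
\end{equation}

We now pass to the metric $D$. Let $C_0(\RR)$ be the space of real continuous functions vanishing at infinity. Those $f\in C_0(\RR)$ for which $\EE|\int f\,dF^{\widetilde B_n}-\int f\,dF^0_{n,\epsilon}|\to0$ form a closed subspace. By \eqref{mG} it contains the real and imaginary parts of $1/(x-\ii v)$ for all $v\ge4K$. A finite signed measure annihilating these functions has a Stieltjes transform that vanishes on a half-line, hence everywhere, so the measure is zero. By the Hahn--Banach and Riesz theorems the subspace is all of $C_0(\RR)$. In particular it contains every $f_i$, and dominated convergence in the series for $D$ gives $\EE D(F^{\widetilde B_n},F^0_{n,\epsilon})\to0$.

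By \eqref{tight}, $(D_n-\widetilde D_n)\circ X_n$ is the sum of a matrix supported on the rows in $E^n_{r\epsilon}$ and a matrix supported on the columns in $E^n_{c\epsilon}$. Its rank is thus at most $\epsilon n$, and $\|F^{B_n}-F^{\widetilde B_n}\|\le\epsilon$ by Lemma \ref{rank}. With \eqref{kappa} we obtain
\begin{equation}\label{mean}
\limsup_n\EE D(F^{B_n},F^0_{n,\epsilon})\le\kappa\epsilon.
\end{equation}

It remains to remove the expectation. Let $H_n$ be any nonrandom probability distribution functions. By Lemma \ref{rank} and \eqref{kappa}, altering one column of $X_n$ changes $D(F^{B_n},H_n)$ by at most $2/n$. By Lemma \ref{bdd}, a deviation of size $t$ from the mean has probability at most $2\exp(-t^2n^2/(2N))$, which is summable in $n$. The Borel--Cantelli lemma gives
\begin{equation}\label{conc}
D(F^{B_n},H_n)-\EE D(F^{B_n},H_n)\longrightarrow0\quad\text{almost surely}.
\end{equation}
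Taking $H_n=F^0_{n,\epsilon}$ proves \eqref{result}. If $d_\epsilon\ge M_{\epsilon/2}$, the rank above is at most $\epsilon n/2$, and the bound becomes $\kappa\epsilon/2\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{mean} there are integers $n_1<n_2<\cdots$ such that $\EE D(F^{B_n},F^0_{n,1/j})\le3/j$ for $n\ge n_j$. Put $\epsilon_n=1/j$ for $n_j\le n<n_{j+1}$ and $\epsilon_n=1$ for $n<n_1$, and apply \eqref{conc} with $H_n=F^0_{n,\epsilon_n}$.
\end{proof}

The proof also shows how to compute $e^0(z)$. Choose any $e^{(1)}\in(\CC^+\cup\{0\})^N$, and let $e^{(\ell+1)}$ be the right side of \eqref{system} evaluated at $e^{(\ell)}$. In the notation \eqref{ue}, $e^{(\ell+1)}=\frac NnS^Tu(e^{(\ell)})$, so $u(e^{(\ell+1)})=\Phi_z(u(e^{(\ell)}))$. By Lemma \ref{fixed}, $e^{(\ell)}\to e^0(z)$ for every $z\in\CC^+$. In \cite{sil} this is shown for starting points near $e^0(z)$.

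\begin{remark}\label{example}
The following example, which plays no part in the proofs, satisfies all the assumptions of \cite{sil} and shows that $\kappa$ cannot be deleted from \eqref{result} for every ordering of the $f_i$.

Let $N=n$, let the $x_{ij}$ be real standard Gaussians, and let $b>a\ge1$ be constants. For odd $n$ put $d_{ij}=a$. For $n=2p$ choose $D_n$ constant on $p\times p$ blocks, so that
\[
Y:=N^{-1/2}D_n\circ X_n=\begin{pmatrix}aW_1&bW_2\\0&aW_3\end{pmatrix},
\]
where the $W_l$ are the corresponding blocks of $N^{-1/2}X_n$. Condition \eqref{tight} holds since $D_n$ is bounded. For $\epsilon=\frac12$ we may take $d_\epsilon=M_\epsilon=a$, with the last $p$ columns exceptional.

Almost surely $F^{W_lW_l^*}$ tends to the Mar\v cenko--Pastur distribution function $H$ with support $[0,2]$, which is continuous, and the spectral norm of $W_l$ is eventually at most $2$ \cite[Chapters 3 and 5]{bs}. For even $n$ the system \eqref{system} reduces to the Mar\v cenko--Pastur equation, and $F^0_{n,1/2}(x)=H(x/a^2)$. Fix an integer $a$ with $H(a^{-2})\le0.1$. Let $f_1$ and $f_2$ have height $1$ and tops $[1,2a^2]$ and $[1,2a^2+1]$. Then $\int f_i\,dF^0_{n,1/2}\ge0.9$ for $i=1,2$.

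Now $Y$ contains the block $bW_2$, and $Y^{-1}$ contains the block $-ba^{-2}W_1^{-1}W_2W_3^{-1}$. So, with $\sigma_j$ denoting the $j$th largest singular value, eventually
\[
\sigma_j(Y)\ge b\,\sigma_j(W_2),\qquad\sigma_j(Y^{-1})\ge\frac b{4a^2}\,\sigma_j(W_2),\qquad j\le p.
\]
Since $H(0)=0$, we can fix $b$ so large that, almost surely for all large even $n$, at least $0.48n$ eigenvalues of $B_n=YY^*$ exceed $2a^2+2$ and at least $0.48n$ lie below $0.01$. Then $\int f_i\,dF^{B_n}\le0.1$ for $i=1,2$, and
\[
D(F^{B_n},F^0_{n,1/2})\ge\bigl(\tfrac12+\tfrac14\bigr)(0.9-0.1)=0.6>\epsilon.
\]
\end{remark}

\begin{thebibliography}{99}

\bibitem[Ajanki et al.\ 2019]{qve}
O. Ajanki, L. Erd\H os and T. Kr\"uger, \emph{Quadratic vector equations on complex upper half-plane}, Mem. Amer. Math. Soc. \textbf{261} (2019); arXiv:1506.05095.

\bibitem[Alt et al.\ 2017]{gram}
J. Alt, L. Erd\H os and T. Kr\"uger, \emph{Local law for random Gram matrices}, Electron. J. Probab. \textbf{22} (2017); arXiv:1606.07353.

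\bibitem[Bai and Silverstein 2010]{bs}
Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, New York, 2010.

\bibitem[Couillet et al.\ 2011]{cds}
R. Couillet, M. Debbah and J. W. Silverstein, \emph{A deterministic equivalent for the analysis of correlated MIMO multiple access channels}, IEEE Trans. Inform. Theory \textbf{57} (2011); arXiv:0906.3667.

\bibitem[Girko 2001]{girko}
V. L. Girko, \emph{Theory of Stochastic Canonical Equations}, Vol. I, Kluwer, Dordrecht, 2001.

\bibitem[Guntuboyina and Leeb 2009]{gl}
A. Guntuboyina and H. Leeb, \emph{Concentration of the spectral measure of large Wishart matrices with dependent entries}, Electron. Commun. Probab. \textbf{14} (2009), 334--342.

\bibitem[Hachem et al.\ 2007]{hln}
W. Hachem, P. Loubaton and J. Najim, \emph{Deterministic equivalents for certain functionals of large random matrices}, Ann. Appl. Probab. \textbf{17} (2007), 875--930.

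\bibitem[Helton et al.\ 2007]{hrs}
J. W. Helton, R. Rashidi Far and R. Speicher, \emph{Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints}, Int. Math. Res. Not. (2007), Art. ID rnm086.

\bibitem[Louart 2021]{lou}
C. Louart, \emph{Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control}, arXiv:2109.02644 (revised version).

\bibitem[McDiarmid 1989]{mcd}
C. McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics 1989, London Math. Soc. Lecture Note Ser. 141, Cambridge Univ. Press, 1989, 148--188.

\bibitem[Silverstein 2021]{sil}
J. W. Silverstein, \emph{Limiting eigenvalue behavior of a class of large dimensional random matrices formed from a Hadamard product}, arXiv:2112.04617.

\bibitem[Titchmarsh 1939]{tit}
E. C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed., Oxford Univ. Press, London, 1939.

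\bibitem[Yaskov 2016]{yas}
P. Yaskov, \emph{A short proof of the Marchenko--Pastur theorem}, C. R. Math. Acad. Sci. Paris \textbf{354} (2016); arXiv:1506.04922.

\end{thebibliography}

\end{document}
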